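# A Sharp Complexity Threshold for Equilibria of Gaussian Analog Networks with Worst-Case Bias

Claude

*Autonomous unpublished manuscript*

If a nonsymmetric analog network is wired at random and receives its input as a bias, can an equilibrium be found quickly whatever the input? We consider $n$ copies of a bounded, nondecreasing, piecewise-linear amplifier of maximum slope one, joined by independent centered Gaussian weights of variance $g^2/n$. For fixed $g$, the following hold with probability tending to one over the weights. If $g<1$, then for *every* bias, perturbed uniformly at random by at most $\epsilon$ in each coordinate, Lemke's algorithm takes an expected number of pivots polynomial in $n/\epsilon$. If $g\ge1$, some biases force $2^{n^{\Omega(1)}}$ pivots under all perturbations of size at most $1/n$, and finding an equilibrium to accuracy $1/n$ for an arbitrary bias is PPAD-hard. The threshold is therefore the gain at which chaos sets in. It lies strictly beyond the gain at which equilibria can cease to be unique.

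## 1 Introduction

Is it easy to compute an equilibrium of a typical analog network? Miller and Zucker (1992) showed that when the amplifiers are piecewise-linear, Lemke's (1965) algorithm always finds one, even without symmetry. They proposed "clamping" models, in which the connections are fixed and the input is a bias, and they took the good practical behavior of pivoting as evidence that such models are tractable. As they noted, the available average-case theorem (Todd 1986) does not cover networks.

For connections chosen by an adversary the answer has since turned out to be negative. Computing equilibria of games is complete for the class PPAD (Daskalakis *et al.* 2009; Chen *et al.* 2009), even approximately and even for two-strategy polymatrix games (Deligkas *et al.* 2022). Like the exponential examples for pivoting (Murty 1978), however, these results rely on specially built matrices. They leave open the situation that clamping suggests, in which the network is ordinary but must handle any input.

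In this paper we treat that situation for Gaussian networks, and find a sharp transition at gain $g=1$. Below it, one typical network is easy for all slightly perturbed biases at once. At and above it, the bias alone can make a typical network encode any PPAD problem of polynomially smaller size.

The usual methods stop short of this transition. The network map is a contraction for $g<1/2$, and the associated variational inequality is monotone for $g<1/\sqrt2$. Interior point methods extend to sufficient matrices, in time depending on their handicap (Kojima *et al.* 1991; Ma *et al.* 2026). But the solution sets of such problems are convex, and we shall see that convexity fails before $g=1$. Perturbing the input follows Spielman and Teng (2004) and, for right-hand sides alone, Kelner and Spielman (2006). For general fixed point problems, the smoothed path-length bound of Attias *et al.* (2025) is exponential in the dimension.

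The value $g=1$ is familiar as the onset of chaos (Sompolinsky *et al.* 1988). It is also where the expected number of equilibria at zero bias becomes exponential (Wainrib and Touboul 2013; Touboul 2026). Neither fact bounds the cost of finding one equilibrium. The closest precedent for our hardness construction is Williams *et al.* (2024), who show that very wide random networks can approximate given trajectories by choice of bias. We need polynomial size, fixed gain, and control of every equilibrium. We also borrow the idea of describing a network by Gaussian averages along a few collective modes (Mastrogiuseppe and Ostojic 2018).

Our results are asymptotic, and their exponents are far from practical. The equilibria need not be stable. The hard biases depend on the weights, and we make no claim about typical biases when $g\ge1$.

## 2 Overview of Paper

In Section 3 we define the networks and the form of Lemke's algorithm to be analyzed.

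In Section 4 we show that for $g<1$, with high probability, the approximate equilibria for any bias can be covered by polynomially many small balls. In Section 5 we turn this into a polynomial bound on the expected number of pivots for a perturbed bias. This is Proposition 2, our first main result.

In Section 6 we show that for $g\ge1$ a bias can hold part of the network just below criticality. That part then acts as a strong linear amplifier, and a small further bias makes every equilibrium approximately solve a prescribed system of cubic equations.

In Section 7 we choose two such systems. One forces a long pivoting path and the other is PPAD-hard. This gives Proposition 4, our second main result.

Appendices A and B prove two lemmas on Gaussian matrices.

## 3 Gaussian Networks and Lemke's Algorithm

Write $x_+=\max(x,0)$. We fix an amplifier with rational parameters,

$$\phi(x)=\sum_{\ell=1}^p\omega_\ell\,(x-\kappa_\ell)_+,\qquad 0=\kappa_1<\dots<\kappa_p,\quad \omega_1>0 .$$

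We assume that its slopes lie in $[0,1]$, that the largest is 1, and that the last is 0. Thus $\phi$ is bounded. Scalar functions act on vectors coordinatewise.

The network $u'=-u+W\phi(u)+b$ is in equilibrium when

$$F(u):=u-W\phi(u)=b. \tag{3.1}$$

We call $u$ an *$\epsilon$-equilibrium* if $\|F(u)-b\|_\infty\le\epsilon$. For $\phi(x)=x_+-(x-1)_+$, the equilibrium outputs $\phi(u)$ are those of Miller and Zucker's equation 4.4, with $W_{ij}=R_iT_{ij}/\delta_i$ and $b_i=(R_iI_i-\alpha_i)/\delta_i$.

Fix a rational *gain* $g>0$, and let $X$ be an $n\times n$ matrix of independent $\mathcal N(0,g^2/n)$ entries. The *Gaussian network* $W$ is obtained by setting the diagonal of $X$ to zero and rounding to $n$ binary places. "With high probability" means with probability tending to one as $n\to\infty$, and $n$ is always assumed large. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive constants that may depend on $g$ and $\phi$.

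We use three standard facts (Ledoux and Talagrand 1991; Vershynin 2018). In the first two, the underlying variables are independent centered Gaussians of variance at most $\varsigma^2$.

* **(G1)** A 1-Lipschitz function has variance at most $\varsigma^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2\varsigma^2}$.
* **(G2)** The distance to a set of probability at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2\varsigma^2}$.
* **(G3)** If $G$ is a standard Gaussian matrix with $K$ rows and $M$ is fixed, then $\|GM\|\le2\sqrt K\|M\|+\|M\|_F$ except with probability $e^{-K/2}$.

With high probability, then,

$$\|X\|\le3g,\qquad \|W-X\|\le n^{-1/3}, \tag{3.2}$$

and we assume this throughout.

We apply Lemke's algorithm, with a covering vector of ones and lexicographic tie-breaking, to the complementarity problem

$$w^\ell=z^\ell-W\sum_k\omega_kz^k+\kappa_\ell\mathbf 1-b+t\mathbf 1,\qquad z^\ell,w^\ell\ge0,\quad z^\ell\cdot w^\ell=0, \tag{3.3}$$

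where $\ell=1,\dots,p$ and $t\ge0$ is the artificial variable. All our pivot counts refer to this direct formulation, which does not pass through polymatrix games.

The vector $u=z^\ell-w^\ell+\kappa_\ell\mathbf 1$ does not depend on $\ell$, and $z^\ell=(u-\kappa_\ell\mathbf 1)_+$. Hence 3.3 says exactly that

$$F(u)=b-t\mathbf 1. \tag{3.4}$$

The algorithm follows a polygonal path of solutions of 3.4, starting along the ray where $t$ is large and $\phi(u)=0$. It never repeats a basis, and it ends at $t=0$ or on a second ray (Cottle *et al.* 1992). There is no second ray. Indeed, since $\phi$ is bounded, $t$ is unbounded on any ray, and for large $t$ the solution of 3.4 is unique. Tie-breaking amounts to moving the breakpoints infinitesimally, which does not affect this argument.

The breakpoints cut the line into $p+1$ closed intervals. A *face* is a product of $n$ factors, each one of these intervals or a breakpoint. There are $(2p+1)^n$ faces, and $F$ is affine on each. Every basis on the path that contains $t$ specifies, through its nonbasic variables, a face of codimension one containing the current $u$. Different bases specify different faces. So *the number of pivots is at most one plus the number of faces of codimension one that contain a solution of 3.4.*

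Both halves of the paper rest on the following lemma, proved in Appendix A.

**Lemma 1.** *Let $G$ be $N\times N$ with independent $\mathcal N(0,\lambda^2/N)$ entries, where $0<\lambda<1$. Put $d=(1-\lambda)^{3/2}/4$ and suppose $Nd^2\ge64$. Let $\psi:\mathbb R^N\to\mathbb R^N$ be a fixed 1-Lipschitz map with $E\|\psi(\gamma)\|^2\le\lambda^2$ for $\gamma\sim\mathcal N(0,\lambda^2I/N)$. Then*

$$\min_{\|x\|=1}\|x-\psi(Gx)\|\ge d$$

*except with probability at most $e^{-Nd^2/8}$.*

## 4 Covering the Equilibria at Gain Below One

Let $g<1$, so that $\|W\|\le3$, and put $d=(1-g)^{3/2}/4$. The failure probability in Lemma 1 is too large for a union bound over biases. We show instead that, for every bias, $X$ is close in Frobenius norm to a matrix satisfying the lemma. Such a correction can be large in only a few directions.

Let $k$ be a large integer, to be fixed below. Until then constants do not depend on $k$. Let $\Psi$ be the family of maps

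$$\psi(v)=a^0+\sum_{\ell=1}^p\omega_\ell(v-a^\ell)_+, \tag{4.1}$$

where $a^0,\dots,a^p\in\mathbb R^n$ have norm at most $k$ and $a^1\le\dots\le a^p$ coordinatewise. These maps are 1-Lipschitz. Two of them differ uniformly by at most the sum of the distances between their parameters. By the usual volume bound, some $\Psi_0\subset\Psi$ of size at most $k^{Cn}$ approximates every member of $\Psi$ uniformly to within $1/k$.

For $\psi\in\Psi_0$, let $\Pi_\psi$ be the orthogonal projection onto the complement of the vector $E\psi(\gamma)$, where $\gamma\sim\mathcal N(0,g^2I/n)$. Then $\Pi_\psi\psi(\gamma)$ has mean zero. With $\gamma'$ an independent copy, its second moment is therefore at most $\frac12E\|\gamma-\gamma'\|^2=g^2$. By Lemma 1, the matrices $X'$ satisfying

$$\|x-\Pi_\psi\psi(X'x)\|\ge d\quad\text{for all unit }x \tag{4.2}$$

form a set of probability at least $1/2$. Apply (G2) and a union bound. With probability at least $1-e^{-n}$, every $\psi\in\Psi_0$ has a matrix $X_\psi$ satisfying 4.2 with

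$$\|X-X_\psi\|_F\le C\sqrt{\log k}. \tag{4.3}$$

We claim that on this event there is a number $P_0$, depending only on $k$, with the following property.

> $(*)$ No ball of radius $r$ contains $P_0$ points, pairwise at least $r/2$ apart, whose images under $F$ lie in one ball of radius $r/k$.

Suppose $u^1,u^2,\dots$ were such points, and let $x^j=\phi(u^j)$. For $i\ne j$ we have $\|x^i-x^j\|\le2r$ and $3\|x^i-x^j\|\ge r/2-2r/k$. So these distances lie in $[r/10,2r]$. Color each pair by its squared distance, rounded down to a geometric scale of ratio $1+1/2k$. The number of colors depends only on $k$. If $P_0$ is large enough, Ramsey's theorem gives $k$ of the points and a number $R\ge r/15$ with

$$2R^2\le\|x^i-x^j\|^2\le(2+1/k)R^2\qquad(i\ne j).$$

Let $\bar u,\bar x$ be the averages over these $k$ points, and put

$$v^j=(u^j-\bar u)/R,\qquad \xi^j=(x^j-\bar x)/R .$$

Then $\|v^j\|\le30$ and $\|v^j-W\xi^j\|\le30/k$. The Gram matrix of the $\xi^j$ is $H-\frac12H\mathcal EH$, where $H=I-\mathbf{11}^\top/k$ and the entries of $\mathcal E$ lie in $[0,1/k]$. Its diagonal entries are $1+O(1/k)$ and its norm is at most $3/2$. Hence for every matrix $M$,

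$$\sum_j\|M\xi^j\|^2\le\tfrac32\|M\|_F^2. \tag{4.4}$$

The map $v\mapsto(\phi(\bar u+Rv)-\bar x)/R$ has the form 4.1 and sends each $v^j$ to $\xi^j$, but its parameters may be too large. For $\ell\ge1$, truncate $a^\ell_i$ to the interval $[-V_i,V_i]$, where $V_i=\max_j|v^j_i|$. On that interval this changes the $i$th coordinate function only by a constant, which we absorb in $a^0$. Now $\|a^\ell\|\le30\sqrt k$ for $\ell\ge1$, and evaluating at $v^1$ gives $\|a^0\|\le C\sqrt k$. The new map belongs to $\Psi$. So some $\psi\in\Psi_0$ has $\|\psi(v^j)-\xi^j\|\le1/k$ for all $j$.

By 4.3 and 4.4 there is a $j$ for which both $(X-X_\psi)\xi^j$ and $(I-\Pi_\psi)\xi^j$ have norm at most $C\sqrt{(\log k)/k}$. For $x=\xi^j/\|\xi^j\|$, inequality 4.2 gives

$$\begin{aligned}d&\le\|x-\Pi_\psi\xi^j\|+\|\xi^j-\psi(v^j)\|+\|v^j-Xx\|+\|(X-X_\psi)x\|\\&\le C\sqrt{(\log k)/k}+2n^{-1/3}.\end{aligned}$$

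We fix $k$ so large that this is false, which proves $(*)$.

Now let $D=\{u:\|F(u)-b\|\le\rho\}$ with $\rho\le1$. Since $\phi$ is bounded, $D$ lies in a ball of radius $C\sqrt n$. If $r\ge k\rho$, then by $(*)$ the part of $D$ in any ball of radius $r$ is covered by fewer than $P_0$ balls of radius $r/2$. Halving until the radius is below $k\rho$, we obtain

**Proposition 1.** *Let $g<1$. There are constants $k,C$ such that, with high probability, for all $b\in\mathbb R^n$ and $0<\rho\le1$ the set $\{u:\|F(u)-b\|\le\rho\}$ is covered by $(n/\rho)^C$ balls of radius $k\rho$.*

## 5 Counting Pivots

A small ball may still meet exponentially many faces, so Proposition 1 does not yet bound the path. Let $M(b,\rho)$ be the number of faces $\alpha$ with $\operatorname{dist}(b,F(\alpha))\le\rho$. We shall bound the *square* of this number, on average, by its value at a slightly larger scale.

Assume the conclusion of Proposition 1. Fix $\bar b\in\mathbb R^n$ and $0<\epsilon\le1$. Put

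$$\Lambda=1+8k,\qquad\rho_j=c\,\epsilon\,n^{-3/2}(9\Lambda)^{-j},\qquad J=\lceil\log_2n\rceil,$$

where $c\le1$ is so small that $2k\rho_0$ is less than every gap between breakpoints. At all the scales $\rho_0,\dots,\rho_J$, the covers of Proposition 1 have at most $P=(n/\epsilon)^C$ balls.

Let $\rho=\rho_j$ with $1\le j\le J$. For each face $\alpha$ counted by $M(b,\rho)$, choose $u_\alpha\in\alpha$ with $\|F(u_\alpha)-b\|\le\rho$, and a ball of the cover containing $u_\alpha$. By Cauchy–Schwarz, at least $M(b,\rho)^2/P$ ordered pairs $(\alpha,\alpha')$ share a ball.

Consider such a pair. In each coordinate the two factors are closer than any gap between breakpoints. They therefore meet, and they do so at a point between the corresponding coordinates of $u_\alpha$ and $u_{\alpha'}$. Thus $\beta=\alpha\cap\alpha'$ is a face with a point within $2k\rho$ of $u_\alpha$. Since $F$ is 4-Lipschitz, $\operatorname{dist}(b,F(\beta))\le\Lambda\rho$.

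Given $\beta$, the factors of $\alpha$ and $\alpha'$ are determined wherever $\beta$ has an interval. Each has at most three choices wherever $\beta$ has a point. Hence

$$M(b,\rho_j)^2\le P\sum_\beta9^{\operatorname{codim}\beta}\,\mathbb 1\{\operatorname{dist}(b,F(\beta))\le\Lambda\rho_j\}. \tag{5.1}$$

We integrate 5.1 against

$$f(b)=(2\epsilon)^{-n}\exp\Big(-\frac n\epsilon\sum_i(|b_i-\bar b_i|-\epsilon)_+\Big).$$

This function dominates the uniform density on the cube $\|b-\bar b\|_\infty\le\epsilon$. Its integral is $(1+1/n)^n\le e$, and its logarithm is $n^{3/2}/\epsilon$-Lipschitz.

The set $F(\beta)$ lies in an affine subspace of codimension $\operatorname{codim}\beta$. Dilate by 9 in the directions normal to that subspace. This map has Jacobian $9^{\operatorname{codim}\beta}$, and it sends the $\Lambda\rho_j$-neighborhood of $F(\beta)$ into its $\rho_{j-1}$-neighborhood. It moves each point of the smaller neighborhood by at most $\rho_0$, so it changes $f$ there by a factor of at most $e$. The integral of the sum in 5.1 is therefore at most $e\int M(b,\rho_{j-1})f(b)\,db$.

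Write $I_j=\int M(b,\rho_j)f(b)\,db$. By Cauchy–Schwarz,

$$I_j^2\le e^2P\,I_{j-1}.$$

Since $I_0\le e(2p+1)^n$ and $2^J\ge n$, iteration gives

$$I_J\le e^2P\,(I_0/e^2P)^{2^{-J}}\le e^2(2p+1)P. \tag{5.2}$$

This bound holds for every center $\bar b$.

Now let $b$ be uniform on the cube. If a solution of 3.4 lies in a face of codimension one, some $u_i$ is a breakpoint, and so $|t-\bar b_i|\le C\sqrt n$. Cover these $n$ intervals of $t$ by a grid $\Gamma$ of spacing $\rho_J/2\sqrt n$. It has at most $(n/\epsilon)^C$ points. The number of pivots is at most

$$1+\sum_{t\in\Gamma}M(b-t\mathbf 1,\rho_J),$$

and 5.2 bounds the expectation of each term. The same expression bounds the pivots if $b$ is first rounded, within the cube, by a distance at most $\rho_J/2$. So polynomially many random bits suffice. We conclude

**Proposition 2.** *Let $g<1$. There is a constant $C=C(g,\phi)$ such that with high probability the Gaussian network has the following property. For every $\bar b\in\mathbb R^n$ and $0<\epsilon\le1$, if $b$ is uniform on the cube $\|b-\bar b\|_\infty\le\epsilon$, then Lemke's algorithm finds an exact equilibrium for $b$ in an expected number of pivots at most $(n/\epsilon)^C$. In particular, for every rational bias an $\epsilon$-equilibrium can be computed in expected time polynomial in the input length and $1/\epsilon$.*

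## 6 Cubic Equations as Biases

Call $Q:\mathbb R^m\to\mathbb R^m$ *admissible* if it satisfies two conditions.

1. Each $Q_j$ is a polynomial of degree at most three whose coefficients are multiples of $1/5$, with absolute values summing to at most $10^9$.
2. $y\cdot Q(y)\ge\|y\|^2/2$ whenever $\|y\|\ge3\sqrt m$.

There are at most $m^{Cm}$ such maps. We shall make the network solve $Q(y)=se_1$, where the scalar $s$ is controlled by a uniform shift of the bias. We assume

$$m_0\le m\le n^{1/2000},\qquad g^2\ge1-\tfrac12m^{-100}. \tag{6.1}$$

In this section $m_0$ and the other constants depend only on $\phi$, although how large $n$ must be depends on $g$.

The amplification comes from the next lemma, proved in Appendix B.

**Lemma 2.** *Let $G$ be $N\times N$ with independent $\mathcal N(0,\lambda^2/N)$ entries. Suppose $\eta\le1-\lambda^2\le2\eta$, where $N^{-1/15}\le\eta\le10^{-4}$, and let $\eta^{3/2}\le t\le1$. Let $\sigma_1\le\dots\le\sigma_N$ be the singular values of $I-G$. With probability tending to one as $N\to\infty$, and with absolute constants:*

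* *(a) $c\eta^{3/2}\le\sigma_k\le C\eta^{3/2}$ for $k\le\sqrt N$;*
* *(b) at most $6Nt^{4/3}$ of the $\sigma_k$ are below $t$;*
* *(c) $\sum_k\sigma_k^{-2}\le CN/\eta$;*
* *(d) $\|(I-G)^{-1}\mathbf 1\|^2\ge cN/\eta$.*

**The nodes.** Put $\nu=n/g^2$, so that the entries of $X$ have variance $1/\nu$, and let

$$\eta=m^{-100},\quad\mu=m^{-200},\quad N=\lfloor(1-\eta)\nu\rfloor,\quad K=\lfloor m^{-139}\nu\rfloor,\quad L=\lceil6m^{-168}\nu\rceil .$$

Let $S$ be the first $N$ nodes, $T$ the next $K$, and $o$ one further node. There is room for these by 6.1. Define a base point $u^0$ as follows. On $S$ it is the midpoint of a segment where $\phi$ has slope 1. On $T$ it is the breakpoint 0. Elsewhere it is $-n$.

Take a singular value decomposition $Y=I-W_{SS}=\sum_k\sigma_kl_kr_k^\top$, with $\sigma_k$ increasing, determined by $W_{SS}$ alone. Define

$$\tau_k=\frac{\omega_1K}{\nu\sigma_k},\qquad\chi_k=\frac{r_k\cdot Y^{-1}\mathbf 1}{\sqrt\nu}\quad(1\le k\le N),\qquad\chi_0=0 .$$

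Apply Lemma 2 to $X_{SS}$ with $t=m^{-126}$. Passing to $W_{SS}$ changes the singular values by at most $n^{-1/3}\le m^{-666}$, and the inverse by at most $Cm^{-366}$. So with high probability

$$\begin{gathered}\tau_k\le Cm^{11}\ \ (\text{all }k),\qquad\tau_k\ge cm^{11}\ \ (k\le\sqrt N),\qquad\tau_k\le Cm^{-13}\ \ (k>L),\\ \textstyle\sum_k\tau_k^2\le Cm^{-39}K,\qquad\|\chi\|\ge cm^{50}.\end{gathered}\tag{6.2}$$

Relabel the indices $1\le k\le\sqrt N$ so that $|\chi_1|,\dots,|\chi_m|$ are the smallest among them. Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Let $e_*$ be the unit vector obtained from $\chi$ by setting $\chi_1,\dots,\chi_m$ to zero and normalizing. Then

$$\big\|\chi/\|\chi\|-e_*\big\|\le C\sqrt m\,N^{-1/4}\le m^{-12}. \tag{6.3}$$

Write $z_*=z\cdot e_*$, and let $Z$ be the span of $e_0,\dots,e_L,e_*$. Notice that $\chi\in Z$.

Given $X_{SS}$, the vectors

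$$A_0=\sqrt\nu\,X_{To},\qquad A_k=\sqrt\nu\,X_{TS}r_k,\qquad B_k=\sqrt\nu\,X_{ST}^\top l_k$$

are independent standard Gaussian vectors in $\mathbb R^K$. Let $A$ have columns $A_0,\dots,A_N$, and let $B$ have columns $B_1,\dots,B_L$. We have

$$\omega_1X_{TS}Y^{-1}X_{ST}=\frac1K\sum_{k=1}^N\tau_kA_kB_k^\top,\qquad X_{TS}Y^{-1}\mathbf 1=A\chi. \tag{6.4}$$

On $\mathbb R^K$ write $|w|=\|w\|/\sqrt K$. By (G3), with high probability,

$$|Az|\le3\|z\|\ \ (z\in Z),\quad\|B\|\le3\sqrt K,\quad\|X_{TT}\|+\Big\|\frac1K\sum_{k>L}\tau_kA_kB_k^\top\Big\|\le Cm^{-13}. \tag{6.5}$$

For the last term we use (G3) twice. By 6.2, the matrix with columns $\tau_kB_k$, $k>L$, has norm at most $Cm^{-13}\sqrt K$. Its rank is at most $K$, so multiplying by the independent matrix of the $A_k$ costs a factor of at most $3\sqrt K$.

**The bias.** Given an admissible $Q$, define cubic forms on $\mathbb R^{N+1}$ by

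$$q_j(z)=z_0^3\,Q_j(z_1/z_0,\dots,z_m/z_0)-\mathbb 1\{j=1\}\,z_0^2z_* .$$

For $\mathbf a\in\mathbb R^{N+1}$ and $\mathbf b\in\mathbb R^L$, let

$$H(\mathbf a,\mathbf b)=\sum_{j=1}^m\mathbf b_j\,\big(q_j-\tfrac12\Delta q_j\big)(\mathbf a),$$

where $\Delta$ is the Laplacian. Let $h(\mathbf a,\mathbf b)$ be $m^{-8}$ times the truncation of $H$ to $[-m^2,m^2]$. Let $\mathbf h\in\mathbb R^K$ list the values of $h$ on corresponding rows of $A$ and $B$. Our bias is

$$b_Q=F(u^0)+\beta,\qquad\beta_T=\mu(A_0+\mathbf h)/\sqrt K,$$

with $\beta=0$ off $T$. Put $t_*=\mu/(\sqrt K\|\chi\|)$. For the rest of this section, let $u$ be *any* vector such that

$$\|F(u)-b_Q-st_*\mathbf 1\|_\infty\le2/n,\qquad|s|\le2. \tag{6.6}$$

**Confinement.** We first show that $u$ is near the base point on $U=S\cup T$. Since $\phi$ is bounded, $\|u-u^0\|_\infty<n$. So the nodes outside $U$ have output zero. Put

$$v=(u-u^0)_U,\qquad\psi(v)=\phi(u_U^0+v)-\phi(u_U^0),\qquad x=\psi(v).$$

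By 6.2, 6.5 and 6.6, $\|v-W_{UU}x\|\le Cm^{-180}$. Hence

$$\|x-\psi(X_{UU}x)\|\le Cm^{-180}+n^{-1/3}\|x\|.$$

The map $\psi$ does not depend on $X$, it fixes the origin, and $|U|/\nu\le1-\eta/2$. We may therefore apply Lemma 1, with $d\ge cm^{-150}$, to each map $\psi(R\,\cdot)/R$ for $R=1/n,2/n,\dots,n$. By (G3), the map $x\mapsto x-\psi(X_{UU}x)$ is 4-Lipschitz with high probability. So with high probability

$$\|x-\psi(X_{UU}x)\|\ge cm^{-150}\|x\|-5/n\qquad\text{whenever }\|x\|\le n.$$

Our $x$ has norm at most $C\sqrt n$. Comparing the two inequalities gives $\|x\|,\|v\|\le Cm^{-30}$. For $m_0$ large it follows that

$$x_S=v_S,\qquad x_T=\omega_1(v_T)_+ .$$

**The reduced equation.** The rows of 6.6 indexed by $S$ are now linear in $v_S$, with matrix $Y$. Solve them and substitute in the rows indexed by $T$. Using 3.2, 6.4 and $\|Y^{-1}\|\le Cm^{150}$, we get

$$v_T=\beta_T+st_*(A\chi+\mathbf 1)+\Big(\frac1K\sum_k\tau_kA_kB_k^\top+\omega_1X_{TT}\Big)(v_T)_+ ,$$

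up to an error of norm at most $Cm^{150}n^{-1/3}$. Rescale by setting

$$w=\frac{\sqrt K}{\mu}v_T,\qquad y_k=\frac{\tau_k}KB_k\cdot w_+,\qquad z=e_0+se_*+\sum_{k=1}^Ly_ke_k .$$

By 6.2, 6.3 and 6.5, $|w-Az-\mathbf h|\le Cm^{-12}(1+|w|)$. Since $\|z\|\ge1$, this gives $|w|\le C\|z\|$. Therefore

$$\Big\|(y_k/\tau_k)_{k\le L}-\frac1KB^\top(Az+\mathbf h)_+\Big\|\le Cm^{-12}\|z\|. \tag{6.7}$$

**Averaging.** Let $\Phi(z)=E[\mathbf b\,(\mathbf a\cdot z+h(\mathbf a,\mathbf b))_+]$ for independent standard Gaussian $\mathbf a,\mathbf b$. We claim that with high probability, for all admissible $Q$ and all $z\in Z$ with $\|z\|\ge1$,

$$\Big\|\frac1KB^\top(Az+\mathbf h)_+-\Phi(z)\Big\|\le Cm^{-12}\|z\|. \tag{6.8}$$

Divide by $\|z\|$ and take the inner product with a unit vector $\theta$. We must then compare the empirical and true means of

$$(\theta\cdot\mathbf b)(\mathbf a\cdot\hat z+\zeta h)_+,\qquad\hat z\in Z,\quad\|\hat z\|=1,\quad0\le\zeta\le1 .$$

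Both means are $C$-Lipschitz in $(\theta,\hat z,\zeta)$, the empirical one by 6.5. So it suffices to check a net of mesh $m^{-12}$, which has at most $m^{CL}$ points. Since $|h|\le1$, the variable is a product of two subgaussian variables of bounded subgaussian norm. By Bernstein's inequality (Vershynin 2018, Section 2.8), a deviation of $m^{-12}$ has probability at most $2\exp(-cm^{-24}K)$. As $m\le L\le Cm^{-29}K$, a union bound over the net and over $Q$ proves 6.8.

To evaluate $\Phi$, use the scalar inequality

$$|(a+h)_+-a_+-h\,\mathbb 1\{a>0\}|\le|h|\,\mathbb 1\{|a|\le|h|\}.$$

We have $E[\mathbf b(\mathbf a\cdot z)_+]=0$, $|h|\le m^{-6}$, and $P(|\mathbf a\cdot z|\le m^{-6})\le m^{-6}$. Testing against unit vectors and using the independence of $\mathbf a$ and $\mathbf b$, we find that $\Phi(z)$ is within $m^{-12}$ of $E[\mathbf b\,h\,\mathbb 1\{\mathbf a\cdot z>0\}]$.

Next, $|h-m^{-8}H|\le m^{-18}H^6$, and $H$ has $L^{12}$ norm at most $Cm$. So replacing $h$ by $m^{-8}H$ costs at most $Cm^{-12}$.

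Finally, every cubic form $q$ satisfies

$$E\big[(q-\tfrac12\Delta q)(\mathbf a)\,\mathbb 1\{\mathbf a\cdot z>0\}\big]=-\frac{q(z)}{\sqrt{2\pi}\,\|z\|^3}. \tag{6.9}$$

By linearity it suffices to check $q(\mathbf a)=(e\cdot\mathbf a)^3$ for a unit vector $e$. Then $q-\frac12\Delta q$ is the Hermite polynomial $x^3-3x$ evaluated at $e\cdot\mathbf a$. Its conditional mean given $\mathbf a\cdot z/\|z\|=x$ is $(e\cdot z/\|z\|)^3(x^3-3x)$. The Gaussian integral of $x^3-3x$ over $x>0$ is $-1/\sqrt{2\pi}$, which proves 6.9.

**Reading the solution.** Write $y=(y_1,\dots,y_m)$ and $y'=(y_{m+1},\dots,y_L)$. We have $\Phi_k=0$ for $k>m$, because $h$ does not involve those $\mathbf b_k$. So 6.2, 6.7 and 6.8 give $\|y'\|\le C\|z\|/m$. Hence

$$\|z\|\le2(3+\|y\|),\qquad|z_*-s|\le C\|z\|/m. \tag{6.10}$$

The first $m$ coordinates, multiplied by $m^8$, give

$$\Big\|\Big(\frac{m^8y_j}{\tau_j}\Big)_{j\le m}+\frac{Q(y)-z_*e_1}{\sqrt{2\pi}\,\|z\|^3}\Big\|\le Cm^{-4}\|z\|, \tag{6.11}$$

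where $cm^{-3}\le m^8/\tau_j\le Cm^{-3}$.

Suppose $\|y\|\ge3\sqrt m$. Then $\|z\|\le4\|y\|$ and $|z_*|\le\|y\|/2$, so $y\cdot(Q(y)-z_*e_1)\ge0$ by admissibility. Taking the inner product with $y$ in 6.11 gives $cm^{-3}\le Cm^{-4}$, which is false for $m_0$ large.

Thus $\|z\|\le C\sqrt m$. Now 6.11 gives $\|Q(y)-z_*e_1\|\le C/m$, and with 6.10,

$$\|Q(y)-se_1\|\le C/\sqrt m .$$

The vector $y$ is a fixed linear function of the outputs, namely $y_j=\tau_jB_j\cdot\phi(u_T)/(\omega_1\mu\sqrt K)$.

To compute $b_Q$ and this function, use a singular value decomposition accurate to $2^{-n}$, obtained from $W_{SS}$ in polynomial time. The argument applies unchanged to the nearest orthonormal bases, which still depend only on $W_{SS}$. Using the computed numbers, and $W$ in place of $X$, causes exponentially small errors. These are absorbed by lowering the tolerance in 6.6 to $1/n$. We may therefore state

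**Proposition 3.** *Assume 6.1. With high probability there are a number $t_*>0$, a linear map $\mathcal Y:\mathbb R^n\to\mathbb R^m$, and a rational bias $b_Q$ for every admissible $Q$, with the following property. If $|s|\le2$ and $u$ is a $1/n$-equilibrium for the bias $b_Q+st_*\mathbf 1$, then $y=\mathcal Y\phi(u)$ satisfies*

$$\|Q(y)-se_1\|_\infty\le10^{-5}.$$

*Both $\mathcal Y$ and $b_Q$ are computable from $W$ and $Q$ in polynomial time.*

## 7 Complexity of Computing Equilibria

We first force a long path. The idea of nesting folds comes from the classical exponential examples for pivoting (cf. Murty 1978). Let

$$f(x)=x^3-\tfrac{14}5x,\qquad Q_1=f(y_1),\qquad Q_j=f(y_j)-y_{j-1}\quad(j>1).$$

This map is admissible, since $y\cdot Q(y)\ge\|y\|^4/m-\frac{19}5\|y\|^2$.

Run Lemke's algorithm on any $b$ with $\|b-b_Q-2t_*\mathbf 1\|_\infty\le1/n$. Consider the path after its last visit to $t=4t_*$. There $s=2-t/t_*$ stays in $[-2,2]$ and runs from $-2$ to $2$. Put $y_0=s$. By Proposition 3, the $y_j$ vary continuously along this part of the path and satisfy

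$$|f(y_j)-y_{j-1}|\le10^{-5},\qquad j=1,\dots,m .$$

The function $f$ is odd and is at most $1.81$ on $(-\infty,1.9]$. By induction on $j$, every $y_j$ starts below $-1.9$ and ends above $1.9$.

Call a passage between $-0.05$ and $1.75$, or between $0.05$ and $-1.75$, in either direction, a *sweep*. The variable $y_m$ makes at least one. We have

$$f(-0.05)>0.13,\qquad f(1)=-1.8,\qquad f(1.75)>0.45 .$$

So during each sweep of $y_j$, the variable $y_{j-1}$ makes two disjoint sweeps. Hence $s$ makes $2^m$ disjoint sweeps.

Each sweep contains a zero of $s$, and $s$ is nonzero at its ends. Since $s$ is affine along every edge of the path, these $2^m$ zeros lie on different edges. The algorithm therefore makes at least $2^m$ pivots.

We turn now to hardness. An instance of Pure-Circuit is a set of nodes, each the output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$ subject to two kinds of constraint.

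* A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and is 0 if either input is 1.
* A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas *et al.* 2022, Theorem 2.1).

We encode an instance with at most $m/2$ nodes by

$$Q_j(y)=y_j\big(1+\ell_j(y)^2\big)-1,$$

where the linear forms $\ell_j$ are given below. This is admissible, since $y\cdot Q(y)\ge\|y\|^2-\sqrt m\|y\|$. If $\|Q(y)\|_\infty\le10^{-5}$, each $y_j$ is within $10^{-5}$ of $1/(1+\ell_j(y)^2)$. We use one variable per node, and read it as 0 if it is at most $10^{-4}$, as 1 if it is at least $1/2$, and as $\bot$ otherwise.

For the output of a NOR gate with inputs $y_a,y_b$, take $\ell=10^3(y_a+y_b)$. If both inputs read 0, then $|\ell|\le0.2$ and the output reads 1. If either reads 1, then $\ell\ge499$ and the output reads 0.

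For each output of a PURIFY gate with input $y_a$, add a variable $\hat y$ with $\ell=\alpha y_a$, and give the output $\ell=10^3\hat y$. If $y_a\le1/\alpha$, then $\hat y\ge0.49$ and the output reads 0. If $y_a\ge50/\alpha$, then $|\hat y|\le5\cdot10^{-4}$ and the output reads 1. Take $\alpha=10^4$ for one output and $\alpha=10^2$ for the other. The undecided ranges of $y_a$ are $(10^{-4},0.005)$ and $(0.01,0.5)$. They are disjoint, and both read $\bot$, so the gate is satisfied.

Unused variables get $\ell=0$. If $g\ge1$, then 6.1 holds with $m=\lfloor n^{1/2000}\rfloor$, and we have proved

**Proposition 4.** *Let $g\ge1$ and $m=\lfloor n^{1/2000}\rfloor$. With high probability the Gaussian network has both of the following properties.*

1. *There is a bias $\bar b$ such that Lemke's algorithm takes at least $2^m$ pivots for every $b$ with $\|b-\bar b\|_\infty\le1/n$.*
2. *For every Pure-Circuit instance with at most $m/2$ nodes there is a bias all of whose $1/n$-equilibria yield solutions of the instance. Given $W$, fixed polynomial-time algorithms compute the bias and recover the solution.*

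Thus the pivot bound of Proposition 2 fails at every $g\ge1$. Moreover, suppose some algorithm found $1/n$-equilibria for all biases in expected polynomial time, on a set of networks of gain $g\ge1$ whose probability stays bounded away from zero. By sampling $W$, applying part 2, checking the answer and repeating, we could solve every PPAD problem in randomized polynomial time.

Finally, fix $m\ge m_0$. Then 6.1 permits gains below one. For almost every $b$ in the long-path construction, the bias $b-2t_*\mathbf 1$ avoids the images of all faces of positive codimension, and of all faces on which $F$ is singular. The $2^m$ zeros of $s$ then lie in the interiors of different faces, and they are isolated equilibria for that bias. We conclude

**Proposition 5.** *For every $M$ there is a $g_0<1$ such that, for each gain $g>g_0$, with high probability some bias has at least $M$ isolated equilibria.*

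Proposition 2 therefore applies to complementarity problems with disconnected solution sets, whose matrices are neither P-matrices nor sufficient.

## 8 Appendix A: A Gaussian Comparison

We prove Lemma 1. Gordon's (1985) comparison theorem implies the following. Let $U_{ij},V_{ij}$ be finite centered Gaussian arrays with $EU_{ij}U_{lk}\ge EV_{ij}V_{lk}$ for all indices, with equality when $i=l$. Then for any constants $c_{ij}$,

$$E\min_i\max_j(U_{ij}+c_{ij})\ge E\min_i\max_j(V_{ij}+c_{ij}).$$

Let $i=(x,v)$ and $j=y$, where $x,y$ are unit vectors and $v\in\mathbb R^N$. Take $G$, $\gamma$, $\xi\sim\mathcal N(0,\lambda^2/N)$ and $h\sim\mathcal N(0,I/N)$ independent, and set

$$U=y^\top Gx+\xi,\qquad V=y\cdot\gamma+\lambda h\cdot x,\qquad c=\|x-\psi(v)\|-y\cdot v .$$

The covariances differ by $(\lambda^2/N)(1-x\cdot x')(1-y\cdot y')$, as required. We pass to the full index sets by finite approximation, first in $y$ and then in $(x,v)$. Since $\psi$ is 1-Lipschitz, $\min_v(\|a-v\|+\|x-\psi(v)\|)=\|x-\psi(a)\|$. Therefore

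$$E\min_{\|x\|=1}\|x-\psi(Gx)\|\ge E\min_{\|x\|=1}\big(\|x-\psi(\gamma)\|+\lambda h\cdot x\big). \tag{8.1}$$

Let $\hat h=h/\|h\|$. Obtain $x_1$ by projecting $\psi(\gamma)$ onto $\hat h^\perp$ and then onto the ball of radius $\lambda$. We have $E\|\psi(\gamma)\|\le\lambda$, and by (G1) this norm has variance at most $1/N$. So

$$E\|\psi(\gamma)-x_1\|\le E|\hat h\cdot\psi(\gamma)|+E(\|\psi(\gamma)\|-\lambda)_+\le2/\sqrt N .$$

Also $E\|h-\hat h\|\le\sqrt{2/N}$. Replacing $\psi(\gamma),h$ by $x_1,\hat h$ in 8.1 therefore costs at most $4/\sqrt N$.

For a unit vector $x$, put $s=|\hat h\cdot x|$ and $r=(\sqrt{1-s^2}-\lambda)_+$. Then

$$\|x-x_1\|+\lambda\hat h\cdot x\ge\sqrt{s^2+r^2}-\lambda s .$$

If $s^2\ge(1-\lambda)/2$, the right side is at least $(1-\lambda)s\ge2d$. Otherwise $r\ge(1-\lambda)/2$, and by Cauchy–Schwarz the right side is at least $\sqrt{1-\lambda^2}\,r\ge2d$.

The left side of 8.1 is thus at least $2d-4/\sqrt N\ge3d/2$. The minimum there is a 1-Lipschitz function of $G$, so (G1) completes the proof.

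## 9 Appendix B: Small Singular Values

We prove Lemma 2. Equation 9.1 below is the cubic equation familiar from the circular law (Bai 1997). We derive it with the error term we need.

Lemma 1, with $\psi$ the identity, gives $\sigma_1\ge c\eta^{3/2}$ with high probability. In this appendix let $Y=I-G$. For $N^{-1/10}\le t\le1$ put

$$R=(Y^\top Y+t^2I)^{-1},\qquad a=a(t)=\frac{\operatorname{tr}R}N,\qquad a'=\frac{\operatorname{tr}YR}N .$$

We have $\|R\|\le t^{-2}$, $\|YR\|\le t^{-1}$ and $\|YRY^\top\|\le1$. Moreover

$$\frac{\partial R}{\partial G_{ij}}=R\,(e_je_i^\top Y+Y^\top e_ie_j^\top)\,R .$$

It follows that $a$ and $a'$ are $3t^{-3}N^{-1/2}$-Lipschitz in $G$. By (G1) their variances are at most $9t^{-6}N^{-2}$.

Gaussian integration by parts in $\operatorname{tr}GR=N(a-a')$ and $\operatorname{tr}GRY^\top=N(a'-1+t^2a)$ gives

$$E(a-a')=\lambda^2E(aa')+O(t^{-3}/N),$$

$$E(a'-1+t^2a)=-\lambda^2t^2E(a^2)+O(t^{-2}/N).$$

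Factor the expectations using the variance bounds, and eliminate $Ea'$. With $\bar a=Ea$, we get

$$(1-\lambda^2)\,\bar a+t^2\bar a\,(1+\lambda^2\bar a)^2=1+O(t^{-6}/N). \tag{9.1}$$

For large $N$ the right side lies in $[1/2,2]$. Hence $\bar a(t)\le2t^{-2/3}$. At $t_0=\eta^{3/2}$ we must have $\bar a(t_0)>1/(10\eta)$, since otherwise the left side would be below $1/4$.

Let $t_1=10^6t_0$. With high probability $|a-\bar a|\le1$ at $t_0$, at $t_1$, and at the $t$ of the lemma. At these three points $a(t)\le3t^{-2/3}$, and also $a(t_0)\ge1/(20\eta)$.

The number of $\sigma_k$ below $t$ is at most $2t^2Na(t)$, which gives (b). Since $\sigma_1\ge ct_0$, we have $\sum\sigma_k^{-2}\le CNa(t_0)$, which gives (c).

If at most $\sqrt N$ singular values were at most $t_1$, we would have

$$\frac1{20\eta}\le a(t_0)\le2a(t_1)+\frac1{t_0^2\sqrt N}\le\frac{6\cdot10^{-4}}\eta+1 .$$

This is false for $\eta\le10^{-4}$, which completes (a).

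For (d), the law of $Y$ is invariant under orthogonal conjugation. So $\|Y^{-1}\mathbf 1\|/\sqrt N$ is distributed as $\|Y^{-1}h\|/\|h\|$, where $h\sim\mathcal N(0,I/N)$ is independent of $Y$. Given $Y$ satisfying the bounds above, $\|Y^{-1}h\|$ has second moment at least $a(t_0)\ge1/(20\eta)$. Its variance is at most $1/(N\sigma_1^2)$, which tends to zero. Since $\|h\|\to1$ in probability, (d) follows.
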